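\documentclass{amsart}
\usepackage{amsmath,amssymb}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\cov}{\operatorname{cov}}
\newcommand{\Dh}{\widehat{\Delta}}
\newcommand{\vh}{\hat{v}}
\newcommand{\kh}{\widehat{\kappa}}

\title[Variance estimation for resampling-based error estimators]{A short proof of optimality and strong consistency of the $U$-statistic variance estimator}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Fuchs, Hornung, De Bin and Boulesteix showed that the variance of the leave-$p$-out error estimator has an unbiased estimator of least variance once the sample size $n$ is at least twice the learning set size plus two. They also showed that its error is almost surely $o(1/n)$. We derive both assertions from one inequality, which we prove in full. The estimator has the smallest even central moments among all unbiased estimators. For second moments this is the optimality. For fourth moments, comparison with a mean of independent terms of size $O(1/n)$ gives the consistency. No limit theorem is used in this proof. Higher moments improve the error to $o(n^{-d/2})$ for every $d<3$, and $d=3$ fails in general. A short proof of the studentized central limit theorem is included.
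\end{abstract}
\maketitle

\section{Introduction}
When two learning algorithms are compared on a single data set, their error rates are commonly estimated by repeatedly setting part of the data aside for testing. The observed difference means little without a standard error. Such a standard error is hard to obtain, because the same observations enter many splits. For $K$-fold cross-validation, no variance estimator is unbiased under all distributions \citep{BG}.

The situation is better for the estimator $\Dh$ that uses every learning set of a given size $g$, which is a $U$-statistic in the sense of \citet{H48}. For $n\ge 2g+2$, \citet[Theorem 3.9]{F13} gave an unbiased estimator $\vh$ of $\V(\Dh)$. They proved that it has least variance, and that $n^{d/2}(\vh-\V(\Dh))\to0$ almost surely for $0\le d\le2$. Their proof takes the optimality from the general theory. For the consistency, it splits $\vh$ into $g+2$ separate $U$-statistics and applies the strong law for $U$-statistics to each. It then determines the limits of the weights and matches the result with Hoeffding's limit of $n\V(\Dh)$. \citet{F20} likewise approach the asymptotics through a decomposition into $U$-statistics of fixed kernel size.

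The same estimator was studied by \citet{WL}, who write it as the squared $U$-statistic minus an average over disjoint pairs of subsamples. \citet{XZS} trace it back to earlier work in survey sampling. They treat it as a single $U$-statistic whose kernel has small weights, as we shall do, and obtain ratio consistency in probability for growing kernel size by a second moment analysis. \citet{LM} proves ratio consistency in mean square for exchangeable arrays. Concentration bounds for the $U$-statistic that estimates the variance of a \emph{kernel} are given by \citet{PAR} and \citet{Ng}.

Our main purpose is a short, self-contained proof of the theorem of \citet{F13}, restated below as Theorem~\ref{main}. The idea is that \emph{consistency follows from optimality}. The argument showing that $\vh$ has least variance also shows that it has least fourth central moment. It therefore suffices to find one unbiased estimator whose fourth central moment is visibly small, and a mean over disjoint blocks of the sample is such an estimator. The strong law for $U$-statistics, the asymptotics of the weights and the identification of the limit all become unnecessary.

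The tools are classical. The uniqueness of symmetric unbiased estimators and its proof by polynomials are due to \citet{Hal}, and the convexity step is that of Rao and Blackwell. The comparison of a $U$-statistic with a mean over blocks is due to \citet[Section 5]{H63}. The use of fourth moments for almost sure convergence goes back to Cantelli. We claim only their combination into a proof of Theorem~\ref{main}.

Section~\ref{prelim} fixes the setting and proves the moment inequality. Section~\ref{variance} defines $\vh$, proves Theorem~\ref{main} and extends it to all $d<3$. Section~\ref{testing} deduces the other principal result of \citet{F13}, the central limit theorem behind their test.

\section{Definitions and preliminaries}\label{prelim}
\subsection{$U$-statistics as averages over permutations}
Let $Z_1,Z_2,\dotsc$ be independent observations with common distribution $P$ on a measurable space $\mathcal Z$. An estimator is a measurable function $T:\mathcal Z^n\to\R$, evaluated at $Z_1,\dotsc,Z_n$. A function of fewer than $n$ arguments is regarded as an estimator that ignores the last observations.

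\begin{definition}
The $U$-statistic associated with $T$ is
\[
U(T)(z_1,\dotsc,z_n):=\frac1{n!}\sum_{\pi}T(z_{\pi(1)},\dotsc,z_{\pi(n)}),
\]
where $\pi$ runs over the permutations of $\{1,\dotsc,n\}$.
\end{definition}

If $T$ has $r\le n$ arguments, then $U(T)$ is the average of the symmetrized kernel over all subsamples of size $r$, so this is the usual notion. The operator $U$ is linear. It preserves expectations, because permuting the sample does not change its distribution.

\subsection{The difference of error rates and its complete estimator}
In the learning problem, an observation $z=(x,y)$ consists of predictors and a response. Let $M$ and $M'$ be deterministic learning algorithms that disregard the order of their $g\ge0$ learning observations. Let $f_M$ and $f_{M'}$ be their measurable prediction functions, and let $L$ be a measurable loss. Put $m:=g+1$ and
\[
\Phi(z_1,\dotsc,z_m):=L\bigl(f_M(z_1,\dotsc,z_g;x_m),y_m\bigr)-L\bigl(f_{M'}(z_1,\dotsc,z_g;x_m),y_m\bigr).
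\]
Let $\Phi_0$ be the average of $\Phi$ over the orderings of its $m$ arguments. For a set $S$ of $m$ indices, $\Phi_0(S)$ denotes its value at $(Z_i)_{i\in S}$. The difference of error rates, its leave-$p$-out estimator with $p=n-g$, and the variance to be estimated are
\[
\Delta:=\E\,\Phi_0,\qquad \Dh:=U(\Phi_0)=\binom nm^{-1}\sum_{|S|=m}\Phi_0(S),\qquad v_n:=\V(\Dh).
\]
Our theorems use only the symmetry of $\Phi_0$ and the following standing assumption, which is also made by \citet[Section 2.2]{F13}.

\begin{assumption}\label{bounded}
For each distribution $P$ considered, there is a constant $B=B(P)$ such that $|\Phi_0(Z_1,\dotsc,Z_m)|\le B$ almost surely.
\end{assumption}

For the misclassification loss one may take $B=1$. A finitely supported distribution satisfies the assumption for any loss.

\subsection{$U$-statistics have the smallest even moments}
The following inequality will give both halves of the main theorem.

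\begin{proposition}[after \citealp{Hal}]\label{compare}
Let $T$ and $q$ be estimators that have the same expectation under every finitely supported distribution. Then $U(q)=U(T)$ everywhere. Consequently, for every $P$, every $a\in\R$ and every integer $s\ge1$,
\begin{equation}\label{key}
\E\,(U(q)-a)^{2s}\le\E\,(T-a)^{2s}.
\end{equation}
\end{proposition}

\begin{proof}
Put $D:=T-q$, fix points $z_1,\dotsc,z_n$, not necessarily distinct, and consider the polynomial
\[
F(t_1,\dotsc,t_n):=\sum_{i_1,\dotsc,i_n=1}^n t_{i_1}\dotsm t_{i_n}\,D(z_{i_1},\dotsc,z_{i_n}).
\]
For positive $t_i$, it equals $(\sum_i t_i)^n$ times the expectation of $D$ under the distribution $\sum_i t_i\delta_{z_i}/\sum_i t_i$, and so it vanishes. Hence all its coefficients are zero. The coefficient of $t_1\dotsm t_n$ is $n!\,U(D)(z_1,\dotsc,z_n)$, which proves $U(q)=U(T)$.

By convexity, $(U(T)-a)^{2s}\le U\bigl((T-a)^{2s}\bigr)$. Taking expectations gives~\eqref{key}.
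\end{proof}

\section{The $U$-statistic estimator of $\V(\Dh)$}\label{variance}
\subsection{The variance has a kernel of size $1/n$}
From now on, $n\ge2m=2g+2$. For $0\le c\le m$, let $\alpha_c$ be the probability that two independent, uniformly drawn $m$-subsets of $\{1,\dotsc,n\}$ share exactly $c$ elements. These are the hypergeometric weights, but we shall not need their formula. Each of the $n$ indices lies in both subsets with probability $(m/n)^2$, so
\begin{equation}\label{overlap}
\sum_{c=1}^m\alpha_c\le\sum_{c=1}^m c\,\alpha_c=\frac{m^2}{n}.
\end{equation}
Define the following functions of $z_1,\dotsc,z_{2m}$:
\[
K_c:=\Phi_0(z_1,\dotsc,z_m)\,\Phi_0(z_{m-c+1},\dotsc,z_{2m-c}),\qquad
q_n:=\sum_{c=1}^m\alpha_c\,(K_c-K_0).
\]
Write $\kappa_c:=\E K_c$. The two factors of $K_c$ share $c$ arguments; in particular, $\kappa_0=\Delta^2$.

\begin{proposition}\label{kernel}
We have $\E\,q_n=v_n$, and $|q_n|\le2B^2m^2/n$ almost surely.
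\end{proposition}

\begin{proof}
The square $\Dh^2$ is the average of $\Phi_0(S)\Phi_0(S')$ over all ordered pairs of $m$-subsets. By the symmetry of $\Phi_0$, such a product has expectation $\kappa_{|S\cap S'|}$. Since $\sum_{c=0}^m\alpha_c=1$, we get $v_n=\sum_{c=0}^m\alpha_c\kappa_c-\kappa_0=\E\,q_n$. The bound follows from~\eqref{overlap} and $|K_c-K_0|\le2B^2$.
\end{proof}

The identity for $v_n$ is the variance formula of \citet{H48}, derived here as in \citet[Remark 3.3]{F13}.

\subsection{Definition of the variance estimator}
\begin{definition}
Put $\kh_c:=U(K_c)$ for $0\le c\le m$, and
\[
\vh:=U(q_n)=\sum_{c=1}^m\alpha_c\kh_c-(1-\alpha_0)\kh_0 .
\]
\end{definition}

The right-hand side is the estimator of \citet[Definition 3.7]{F13}, who write $\widehat{\Delta^2}$ for $\kh_0$.

\subsection{Optimality and order of consistency}
We can now prove the main theorem. The assumptions on exact degrees and on non-degeneracy made by \citet{F13} are not needed for it.

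\begin{theorem}\label{main}
Let $\mathcal P$ be a family of distributions containing all purely discontinuous distributions, or merely all finitely supported ones. If $n\ge2g+2$, then $\vh$ is unbiased for $\V(\Dh)$, and at every $P\in\mathcal P$ it has least variance among all estimators that are unbiased over $\mathcal P$. Moreover, for every $P\in\mathcal P$ and every $0\le d\le2$,
\[
n^{d/2}\bigl(\vh-\V(\Dh)\bigr)\to0\quad\text{almost surely}
\]
as $n\to\infty$ with $g$ fixed.
\end{theorem}

\begin{proof}
By Proposition~\ref{kernel}, $q_n$ is unbiased for $v_n$, and hence so is $\vh=U(q_n)$. If $T$ is any estimator of $v_n$ that is unbiased over $\mathcal P$, Proposition~\ref{compare} gives
\begin{equation}\label{best}
\E\,(\vh-v_n)^{2s}\le\E\,(T-v_n)^{2s},\qquad s=1,2,\dotsc
\end{equation}
The case $s=1$ is the optimality.

For the consistency, take $s=2$. Let $T$ be the mean of the values of $q_n$ on $k:=\lfloor n/(2m)\rfloor\ge n/(4m)$ fixed disjoint blocks of $2m$ observations. By Proposition~\ref{kernel}, $T$ is unbiased, and
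\[
n(T-v_n)=\frac{W_1+\dots+W_k}{k},
\]
where the $W_j$ are independent, identically distributed, centred, and bounded in absolute value by $b:=4B^2m^2$. Therefore
\[
\E\bigl(n(\vh-v_n)\bigr)^4\le\frac{k\,\E W_1^4+3k(k-1)(\E W_1^2)^2}{k^4}\le\frac{3b^4}{k^2}\le\frac{48m^2b^4}{n^2}.
\]
Thus the series $\sum_n\bigl(n(\vh-v_n)\bigr)^4$ has finite expectation, and its terms tend to zero almost surely. This is the case $d=2$, which implies the others.
\end{proof}

\citet{F13} did not determine the best order of consistency. A larger $s$ in the same proof yields it.

\begin{proposition}\label{order}
The convergence in Theorem~\ref{main} holds for every $d<3$. For each $g$, there are algorithms and a distribution for which it fails at $d=3$.
\end{proposition}

\begin{proof}
Expand $\E(W_1+\dots+W_k)^{2s}$. A term vanishes if some index occurs exactly once, so every other term involves at most $s$ distinct indices. There are at most $k^ss^{2s}$ such terms: choose a list of $s$ indices, and then a place in the list for each factor. By~\eqref{best},
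\[
\E\bigl(n^{d/2}(\vh-v_n)\bigr)^{2s}\le n^{(d-2)s}\,\frac{(sb)^{2s}}{k^{s}}=O\bigl(n^{-(3-d)s}\bigr).
\]
This is summable when $s>1/(3-d)$, and we conclude as before.

For $d=3$, take responses $Y_i\in\{0,1\}$ and the misclassification loss. Let $M$ always predict $0$ and let $M'$ always predict $1$. Then $\Dh=2\bar Y-1$, where $\bar Y$ is the mean response, and $v_n=4\mu(1-\mu)/n$ with $\mu:=\E Y_1$. The estimator $4\bar Y(1-\bar Y)/(n-1)$ is symmetric and unbiased, so it equals $\vh$ by Proposition~\ref{compare}. Hence
\[
n^{3/2}(\vh-v_n)=4\sqrt n\,(\bar Y-\mu)(1-\mu-\bar Y)+O(n^{-1/2}).
\]
For $\mu=1/4$, this converges in distribution to $\mathcal N(0,3/4)$ and so does not tend to zero.
\end{proof}

\begin{remark}
The proof in \citet{F13} first tries the exponential inequality of \citet{H63}, which also rests on blocks. It bounds the kernel of $\vh$ by a constant, so that attempt reaches only $d<1$, and the strong law is brought in for the rest. The factor $1/n$ in Proposition~\ref{kernel} is what allows the comparison with blocks to cover the whole range. The route through the strong law does keep one advantage outside the scope of the theorem: it carries over to unbounded kernels with only a second moment.
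\end{remark}

\section{Testing}\label{testing}
\subsection{Central limit theorem}
For completeness, we deduce Theorem 4.1 of \citet{F13}. The second half of the proof is the projection argument of \citet{H48}.

\begin{theorem}\label{clt}
Suppose that $\zeta:=\kappa_1-\Delta^2\ne0$. Let $u(n)$ be any one of
\[
m^2\zeta/n,\qquad m^2(\kh_1-\kh_0)/n,\qquad\vh .
\]
As $n\to\infty$ with $g$ fixed, $n\,u(n)\to m^2\zeta>0$ almost surely, and $(\Dh-\Delta)\,u(n)^{-1/2}$ converges in distribution to $\mathcal N(0,1)$. On the event $u(n)\le0$, this statistic may be defined arbitrarily.
\end{theorem}

\begin{proof}
By the equality in~\eqref{overlap},
\[
q_n-\frac{m^2}{n}(K_1-K_0)=\sum_{c=2}^m\alpha_c\bigl(K_c-cK_1+(c-1)K_0\bigr).
\]
The bracket is almost surely at most $2cB^2\le2c(c-1)B^2$ in absolute value. Counting ordered pairs of distinct indices that lie in both random subsets gives
\[
\sum_{c=2}^m c(c-1)\alpha_c=n(n-1)\left(\frac{m(m-1)}{n(n-1)}\right)^2\le\frac{m^4}{n^2}.
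\]
So $q_n$ differs from $m^2(K_1-K_0)/n$ by at most $2B^2m^4/n^2$. Applying $\E$ and $U$, respectively, we obtain
\begin{equation}\label{leading}
v_n=m^2\zeta/n+O(n^{-2}),\qquad \vh=m^2(\kh_1-\kh_0)/n+O(n^{-2})\quad\text{almost surely}.
\end{equation}
Together with Theorem~\ref{main} for $d=2$, this shows that $n\,u(n)\to m^2\zeta$ almost surely in all three cases.

Now put $\psi(z):=\E\,\Phi_0(z,Z_2,\dotsc,Z_m)-\Delta$ and $H:=\frac mn\sum_{i=1}^n\psi(Z_i)$. We have $\E\,\psi(Z_1)=0$. Conditioning on the observation shared by the factors of $K_1$ shows that $\E\,\psi(Z_1)^2=\zeta$, so $\zeta>0$. The covariance of $\Phi_0(S)$ and $\psi(Z_i)$ is $\zeta$ if $i\in S$ and zero otherwise. Hence $\cov(\Dh,H)=m^2\zeta/n=\V(H)$, and by~\eqref{leading},
\[
n\,\E(\Dh-\Delta-H)^2=n\,v_n-m^2\zeta\to0 .
\]
By the central limit theorem for independent, identically distributed variables, $\sqrt n\,H$ converges in distribution to $\mathcal N(0,m^2\zeta)$. Slutsky's theorem finishes the proof.
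\end{proof}

\subsection{The asymptotic test and confidence interval}
Let $\xi$ be the $(1-\gamma/2)$-quantile of the standard normal distribution, and suppose that $\zeta\neq0$. By Theorem~\ref{clt}, the interval
\[
\bigl[\Dh-\xi\,u(n)^{1/2},\ \Dh+\xi\,u(n)^{1/2}\bigr]
\]
is almost surely defined for all large $n$, and it covers $\Delta$ with probability tending to $1-\gamma$. Rejecting the hypothesis of equal error rates when the interval is defined and excludes zero gives a test of asymptotic level $\gamma$.

\end{document}
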